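# Returning the Right Excess: Parallel Blocking Flows in Acyclic Networks with Nearly Linear Work

Claude

*Autonomous unpublished manuscript*

**Abstract**

A preflow algorithm for the blocking flow problem must send back the excess that cannot advance. Any choice of the flow to be sent back is correct. We ask how the choice affects the parallel running time, and how much history is needed to choose well. Returning the oldest flow can take $\Omega(n^2)$ pulses on an $n$-vertex acyclic network. Returning the newest, as Shiloach and Vishkin do, takes fewer than $3n$, even if the network is not layered. Our main result uses a coarser rule, which divides the flow on each arc into just two parts. It gives a deterministic algorithm that finds a blocking flow in any $m$-arc acyclic network with real capacities in $\tilde O(n)$ time and $\tilde O(m)$ space on an EREW PRAM with $\lceil m/n\rceil$ processors. The total work is $\tilde O(m)$. For real capacities, the best previous work bound at this running time was $\tilde O(n^2)$.

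## 1 Terminology

A *network* is a directed graph $G=(V,E)$ with a *source* $s$, a *sink* $t$, and a positive real *capacity* $u(v,w)$ on each arc. It has $n$ vertices and $m\ge n-1$ arcs. Throughout, $G$ is acyclic and has no multiple arcs, and no arc enters $s$ or leaves $t$. The vertices other than $s$ and $t$ are *inner*. When applied to vertices, the words *first*, *last*, *earlier* and *later* refer to a fixed topological order that begins with $s$ and ends with $t$. A network is *layered* if its vertices can be divided into a sequence of layers so that each arc leads from one layer to the next.

For a function $f$ on the arcs with $0\le f\le u$, let $\mathit{in}(v)$ and $\mathit{out}(v)$ be the sums of $f$ over the arcs entering and leaving $v$. The *excess* of an inner vertex is $e(v)=\mathit{in}(v)-\mathit{out}(v)$. The function $f$ is a *preflow* if no excess is negative, and a *flow* if every excess is zero. An inner vertex with positive excess is *active*, and the *total excess* is the sum of the excesses. An arc is *saturated* if its flow equals its capacity. A preflow is *blocking* if it saturates some arc of each path from $s$ to $t$.

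Our machine is the EREW PRAM [12], with unit-cost addition, subtraction and comparison of real numbers. The *work* of an algorithm is its total number of operations. The notation $\tilde O$ hides factors polynomial in $\log n$. Logarithms are to base two.

## 2 Perspective

Blocking flows in layered networks are the basic step of Dinic's maximum flow algorithm [7]. Blocking flows in general acyclic networks play the same role in a minimum-cost circulation algorithm of Goldberg and Tarjan [10]. Sequentially, the problem can be solved in $\tilde O(m)$ time [8, 10, 16].

Shiloach and Vishkin [15] parallelized the preflow method of Karzanov [13]. Their algorithm returns excess in last-in, first-out order. On a layered network it takes $O(n\log n)$ time with $n$ processors and $O(n^2)$ space. Goldberg and Tarjan [9] observed that the analysis fails without layers, and withdrew an earlier claim that the algorithm is equally fast on all acyclic networks. They proposed instead to divide the excess into *atoms*, each of which records its own path. This takes $O(n\log n)$ time with $m$ processors and $O(nm)$ space. Vishkin [17] later reduced the work for acyclic networks to $\tilde O(n^2)$, and Dedorath, Gergov and Hagerup [6] removed polylogarithmic factors from the work of the Shiloach–Vishkin algorithm.

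In a recent account, Karczmarz and Pilarski [11] still give $\tilde O(n^2)$ work and $\tilde O(n)$ time as the known parallel bound, and they remark that the $\tilde O(m)$-time sequential algorithm appears hard to parallelize. Faster algorithms are known for restricted inputs. Cohen [5] treats networks of small depth. For polynomially bounded integer capacities, a randomized algorithm finds even a maximum flow in $\tilde O(\sqrt n)$ time and $\tilde O(m+n^{1.5})$ work [4].

Our starting point is a closing remark in [9]: since there is a single commodity, atoms may be merged and any part of the merged excess may be returned. This is true as far as correctness is concerned. We ask which part *should* be returned, and what must be remembered in order to identify it.

In Section 3 we show that the choice can change the number of parallel steps from linear to quadratic. We also show that last-in, first-out return gives a linear bound on every acyclic network and under every schedule. Thus the Shiloach–Vishkin algorithm does not need layers to finish in $O(n)$ pulses. We know of no earlier proof of this for the unmodified algorithm. By itself it does not improve the resource bounds of [17], because the order of all arrivals is costly to store and to follow.

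In Section 4 we show that it is enough to distinguish the flow that has arrived since the total excess last fell by half. We call the resulting algorithm the *epoch method*. Section 5 implements it in $\tilde O(n)$ time and $\tilde O(m)$ work, which is our main result. Section 6 gives a distributed version for integer capacities.

Several ingredients are borrowed. Moving flow along a tree of current arcs is the idea behind the fast sequential algorithms [8, 10, 16], and we use the parallel dynamic trees of Anderson and Blelloch [3]. Measuring progress by halving the excess recalls the excess scaling of Ahuja and Orlin [1]. The principle that each object should matter at only $O(\log n)$ scales is familiar from strongly polynomial algorithms such as Orlin's [14].

## 3 Return Rules

All the algorithms in this paper are instances of Karzanov's method, in the form used in [9]. Each vertex is *blocked* or *unblocked*. An arc is *admissible* if it is unsaturated and its head is unblocked. Initialization saturates the arcs leaving $s$ and blocks $s$ alone. After that, three operations may be applied to an inner vertex $v$.

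- *Push.* If $v$ is unblocked, increase the flow on an admissible arc $(v,w)$ by at most $\min\{e(v),\,u(v,w)-f(v,w)\}$.
- *Block.* If no admissible arc leaves $v$, make $v$ blocked.
- *Return.* If $v$ is blocked, decrease the flow on an arc $(x,v)$ by at most $\min\{e(v),\,f(x,v)\}$.

In a push or a return, $v$ *sends* a positive amount and the other end of the arc *receives* it. We regard the initial saturations as pushes. The total excess never increases after initialization, and the following property holds.

> (M) The flow on an arc does not decrease before its head is blocked, and does not increase afterward.

It follows that every arc from a blocked vertex to an unblocked one is saturated. Since $s$ is blocked and $t$ is not, the preflow is always blocking. When no vertex is active, it is a blocking flow.

Suppose that an execution is divided into consecutive finite intervals. We call them *phases* if, in each interval, every inner vertex sends at least the excess that it had when the interval began. Initialization is phase 0. The standard example of a phase is a *pulse*, which has three steps. The unblocked vertices simultaneously push as much of their excess as they can. Those left with no admissible arc become blocked. The blocked vertices then simultaneously return their excess. A *return rule* specifies the arcs on which they do so.

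**Lemma 3.1** Under any return rule, the method finishes in $O(n^2)$ phases. If the oldest flow is returned first, it can take $\Omega(n^2)$ pulses, even with $O(n)$ arcs and integer capacities at most $n^2$.

*Proof:* Consider consecutive phases in which no vertex becomes blocked. In each of them the last active blocked vertex, if there is one, receives nothing and sends all its excess, and no later blocked vertex becomes active. After $n$ such phases no blocked vertex is active, and returns cease. From then on, the first active vertex moves later in each phase. Hence any $2n$ consecutive phases either block a vertex or finish the computation.

For the lower bound, let $k\ge2$. Take a path $s,q_0,\dots,q_k$ with arcs of capacity $k^2+k$. Add vertices $z_1,\dots,z_k$, arcs $(q_k,z_j)$ and $(q_0,z_j)$ of capacity $k$, and arcs $(z_j,t)$ of capacity $k+1$. Let $q_0$ try its neighbors in the order $q_1,z_1,\dots,z_k$.

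All the excess first travels to $q_k$. From there, $k$ units pass through each $z_j$ to $t$, and the remaining $k$ units return to $q_0$. Next $q_0$ pushes them to $z_1$, which passes one unit to $t$ and returns the others to $q_k$. These travel back along the whole path, and the process repeats with $z_2,z_3,\dots$, losing one unit each time. There are at least $k-1$ trips, each of at least $k$ pulses. ∎

Under the *last-in, first-out* rule, each vertex keeps a stack of the pushes it has received and cancels them, wholly or in part, from the top. The analysis of this rule in [15] uses the layers. We compare each intermediate preflow with the final flow instead.

**Theorem 3.2** With last-in, first-out returns, the method finishes within $3(n-2)$ phases on any acyclic network.

*Proof:* Let the subscript $i$ denote values at the end of phase $i$. Let $r$ be the least index for which $f_r$ is a flow; it exists by Lemma 3.1. Call $v$ *overfull at $i$* if $\mathit{in}_i(v)>\mathit{in}_r(v)$. By (M), only inner vertices can be overfull, and the indices at which a given vertex is overfull form an interval.

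At any time, the flow entering a vertex $w$ is an initial segment of the sequence of pushes into $w$. So either $f_i\ge f_r$ on all arcs entering $w$, or $f_i\le f_r$ on all of them. Therefore

$$f_i(v,w)>f_r(v,w)\ \text{ implies that $w$ is overfull at $i$.}\tag{1}$$

We claim that for each $i$ with $0\le i<r$, some inner vertex has one of the following properties:

- (a) $i$ is the least index at which it is overfull;
- (b) it makes its final return in phase $i$;
- (c) it receives its final push in phase $i$.

A vertex has each property for at most one $i$, so the claim implies the theorem.

We use two observations. A vertex that is active at the end of phase $i$ has received something in that phase. A vertex that makes a return in phase $i$ and is not overfull at $i$ satisfies (b), by (M).

Suppose first that some vertex is overfull at $i$, and let $v$ be the last such vertex. By (1),

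$$\mathit{out}_i(v)\le \mathit{out}_r(v)=\mathit{in}_r(v)<\mathit{in}_i(v),$$

so $v$ is active. If $v$ received a return in phase $i$, the sender is later than $v$ and satisfies (b). Otherwise $v$ received a push and no return. If $v$ is blocked at the end of the phase, it satisfies (c). If $i=0$, it satisfies (a). In the remaining case $v$ pushed at least $e_{i-1}(v)$ during the phase. Thus $\mathit{in}_{i-1}(v)\le \mathit{out}_i(v)\le \mathit{in}_r(v)$, and $v$ satisfies (a).

Suppose next that no vertex is overfull at $i$. Then $f_i\le f_r$ on all arcs, by (1). Let $v$ be the first active vertex. If $v$ received a return in phase $i$, the sender satisfies (b). Otherwise $v$ received a push, and we show that it satisfies (c).

Consider the next operation after phase $i$ that changes the flow on an arc whose tail is earlier than $v$. Until that operation no vertex earlier than $v$ is active, so the operation is not a push. It is not a return either, since a return would leave the arc permanently below $f_i$, and hence below $f_r$. So there is no such operation, and $v$ receives no further push. ∎

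The pulses of the Shiloach–Vishkin algorithm are phases, so the theorem applies to it. One detail of timing deserves mention. A vertex that becomes blocked may make its first return before it records the pushes received in the same pulse. Those pushes are then returned in full in the next pulse. The final inflow is therefore still an initial segment of the arrivals, as is every inflow before blocking, while (M) covers all times after blocking. Hence (1) still holds, and the proof uses the return rule nowhere else.

## 4 The Epoch Method

We now replace the order of arrival by a much coarser record. Divide an execution into intervals called *epochs*. At the start of an epoch, all flow is declared *old*. Flow pushed during the epoch is *new*. The *epoch rule* says that a vertex may return old flow only when none of its incoming arcs carries new flow. If $f_0$ is the preflow at the start of the epoch, the new flow on an arc is $\max\{f-f_0,0\}$.

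The next lemma bounds the amount of flow that moves under this rule. It takes the place of the bound in [9] on the distance traveled by each atom.

**Lemma 4.1** Suppose that an epoch begins with total excess $M$ and obeys the epoch rule. For every vertex $v$, each of the following totals over the epoch is at most $M$:

1. the flow pushed into $v$;
2. the new flow returned by $v$;
3. the old flow returned to $v$.

The second total is zero unless $v$ becomes blocked during the epoch.

*Proof:* At any time in the epoch, form a weighted graph $D$ on $V$ as follows. If $f(x,y)>f_0(x,y)$, include a *forward* arc from $x$ to $y$. If $f(x,y)<f_0(x,y)$, include a *backward* arc from $y$ to $x$. In both cases the weight is $|f(x,y)-f_0(x,y)|$.

A backward arc leaves $y$ only if $y$ has returned old flow. By the epoch rule and (M), no forward arc then enters $y$. Thus a forward arc is never followed by a backward arc. Since $G$ is acyclic, no cycle of $D$ consists of arcs of only one kind. Hence $D$ is acyclic.

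No arc of $D$ leaves $s$ or $t$. At an inner vertex $x$, the weight leaving minus the weight entering is $e_0(x)-e(x)\le e_0(x)$. So $D$ decomposes into simple paths of total weight at most $M$. In particular, the weight entering any one vertex is at most $M$.

If $v$ is blocked before the epoch, nothing is pushed into it. Otherwise, take $D$ at the moment $v$ becomes blocked, or at the end of the epoch if it stays unblocked. The forward arcs entering $v$ then give the first total. The second total is at most the first, and it can be positive only if $v$ both receives a push and makes a return in the epoch. The third total is the weight of the backward arcs entering $v$ at the end of the epoch. ∎

**Corollary 4.2** Suppose that $b$ vertices become blocked in such an epoch, and let $H$ be any set of inner vertices. The vertices of $H$ together send at most $(1+2|H|+b)M$ during the epoch.

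*Proof:* They begin with at most $M$. They receive at most $|H|M$ in pushes, $|H|M$ in returns of old flow, and $bM$ in returns of new flow. ∎

Taking $H$ to be all inner vertices shows that $6n$ phases halve the total excess. To obtain a bound independent of the capacities, we shall apply the corollary to much smaller sets. Excess will pass in one step through all vertices at which it meets no obstacle. Arcs will be used in increasing order of size, which ensures that a vertex obstructs a substantial share of the excess in only a few epochs.

Each inner vertex $v$ has a list of *slots*. A slot is associated with an arc incident to $v$ and has a fixed positive *size*. Its *room* is its size minus the amount sent through it so far. A slot with no room is *full*.

- While $v$ is unblocked, sending through a slot is a push. Initially there is one slot of size $u(v,w)$ for each arc $(v,w)$, in nondecreasing order of size. The slot of $(v,w)$ is deleted when $w$ becomes blocked.
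- When $v$ becomes blocked it gets a fresh list, and sending through a slot is now a return. First comes one slot for each incoming arc that carries new flow, with size equal to that new flow. Then comes one slot for each incoming arc that carries old flow, with size equal to that old flow. Each of these two groups is in nondecreasing order of size. The list is not rebuilt when an epoch ends.

Thus the slots of a vertex form at most three sorted *runs*, each of fewer than $n$ slots. At most $3m$ slots are ever created.

The slot at the front of a list is *current*, and a vertex sends only through its current slot. We write $\mathit{room}(v)$ for the room of this slot, or zero if the list is empty. After initialization, the algorithm repeats the *round* shown in Figure 1. Initially $M=\infty$.

---

*Step 1 (slide).* Without changing which slots are current, send excess through current slots until every active vertex $v$ satisfies $e(v)>\mathit{room}(v)$.

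*Step 2 (test).* If the total excess is zero, stop. If it is at most $M/2$, begin a new epoch and set $M$ equal to the total excess.

*Step 3 (discharge).* For each active vertex $v$ in parallel, let $x(v)$ be its excess at the start of this step. Send $x(v)$ through the slots of $v$ in order, removing each slot that is or becomes full, until all of $x(v)$ is sent or the list is empty.

*Step 4 (block).* Block every unblocked vertex that was discharged in Step 3 and now has an empty list. Delete the slots that push into these vertices, and give the vertices their fresh lists.

**Figure 1:** A round of the epoch method.

---

Identify $s$ and $t$ to form a single *root*. Define the *parent* of an inner vertex to be the other end of its current slot, or the root if its list is empty. The parent of a blocked vertex is the root or an earlier vertex. The parent of an unblocked vertex is the root or a later unblocked vertex. The parent relation therefore has no cycles, and it defines a tree $T$.

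Step 1 can be carried out by visiting $T$ from the leaves to the root and sending as much as possible along each edge. Section 5 gives a faster way. The analysis below holds for any way of performing the step.

The algorithm is an instance of the method of Section 3, since an unblocked vertex with an empty list has no admissible arc. It also obeys the epoch rule. In the epoch in which a vertex becomes blocked, its slots for new flow come first, and in later epochs no new flow enters it. The total room on the list of a blocked vertex $v$ equals $\mathit{in}(v)\ge e(v)$, so a blocked vertex always sends all of $x(v)$ in Step 3.

We first bound the number of elementary events.

**Lemma 4.3** There are $O(m)$ discharges in all. The number of active vertices at the start of a round, summed over all rounds, is also $O(m)$.

*Proof:* A discharge begins with $x(v)>\mathit{room}(v)$. So it removes the current slot, unless the list is empty, in which case $v$ becomes blocked. Hence there are at most $3m+n$ discharges.

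After a round, every active vertex has either just become blocked or just received flow through a slot in Step 3. A discharge uses at most one slot that it does not remove. The second statement follows. ∎

Number the epochs begun in Step 2 by $1,2,\dots$, and let $M_j$ be the value of $M$ in epoch $j$. Then $M_{j+1}\le M_j/2$. Call a discharge in epoch $j$ *heavy* if $x(v)\ge M_j/(4n)$. Let $H_j$ be the set of vertices that have a heavy discharge in epoch $j$.

**Lemma 4.4** Each vertex belongs to $O(\log n)$ of the sets $H_j$.

*Proof:* At most one discharge of a vertex $v$ begins with an empty list. Assign each of its other discharges to the run that contains the current slot when the discharge begins.

Fix a run, and consider the first heavy discharge assigned to it, say in epoch $i$. If this discharge removes all remaining slots of the run, no later discharge is assigned to the run. Otherwise it sends at least $M_i/(4n)$ through fewer than $n$ slots of the run. The run is sorted, so the last slot used, and every slot after it in the run, has size greater than $M_i/(4n^2)$.

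Let $j=i+\lceil\log(8n^2)\rceil$, and suppose that epoch $j$ occurs. Within one epoch, everything sent through a given slot is counted in a single one of the totals of Lemma 4.1. So from the start of epoch $j$ onward, the amount sent through any one slot is at most

$$M_j+M_{j+1}+\cdots\le 2M_j\le \frac{M_i}{4n^2}.$$

Hence a remaining slot of the run that is unused at the start of epoch $j$ never becomes full. At that time, the only slot on the list that can have been used is the current one. Every discharge assigned to the run removes a full slot of the run, so at most one such discharge occurs from epoch $j$ onward.

The heavy discharges assigned to the run therefore lie in at most $\lceil\log(8n^2)\rceil+1$ epochs. There are at most three runs. ∎

**Theorem 4.5** On any acyclic network with real capacities, the epoch method finds a blocking flow in $O(n\log n)$ rounds.

*Proof:* The algorithm stops, by Lemma 4.3, and it then has a blocking flow. Assign each round but the last to the epoch that contains its Steps 3 and 4. Let $b_j$ be the number of vertices that become blocked in epoch $j$.

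In a round of epoch $j$, the total excess at the start of Step 3 is greater than $M_j/2$. The discharges that are not heavy account for less than $M_j/4$ of it. In particular $H_j$ is nonempty.

At most $b_j$ rounds of the epoch block a vertex. In each other round, every discharged vertex sends all of $x(v)$, so the vertices of $H_j$ send at least $M_j/4$. By Corollary 4.2, the number of rounds in the epoch is at most

$$b_j+4(1+2|H_j|+b_j)\le 12|H_j|+5b_j.$$

Finally, $\sum_j b_j\le n$, and $\sum_j|H_j|=O(n\log n)$ by Lemma 4.4. ∎

## 5 A Parallel Implementation

We implement a round in polylogarithmic time, with work nearly proportional to the number of active vertices and of changes to the lists. The main task is to slide excess along $T$ without visiting all the vertices through which it passes.

Give the edge from $v$ to its parent the *value* $\mathit{room}(v)$. To bound the degrees, attach to each vertex of $T$ a fixed path of *ports*, whose edges have infinite value. There is one port for each incident arc of $G$. The root also has one port for each inner vertex, used when the list of that vertex is empty. The edge from $v$ to its parent now leads to the appropriate port of the parent. The resulting tree, which we still call $T$, has $N=O(m)$ vertices and maximum degree three.

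We represent $T$ by a *rake-compress tree*, which is a hierarchy of *clusters*. A cluster is a connected set of edges with at most two designated *boundary* vertices. Its other vertices are *interior* and meet no edge outside it. A single edge is a cluster with two boundary vertices. Every other cluster is the union of the at most three child clusters that meet at one vertex. This vertex is the *representative* of the cluster and becomes interior to it. Each vertex represents one cluster.

If a cluster has two boundary vertices, we call the path between them its *spine*. A spine with more than one edge is the concatenation of the spines of two children. We use the following result.

**Theorem 5.1** (Anderson and Blelloch [3]) For an $N$-vertex forest of bounded degree, rake-compress trees of height $O(\log N)$ can be built with $\tilde O(N)$ work, and can be updated after a batch of $k$ edge insertions or deletions with $\tilde O(k)$ work. Both algorithms are deterministic and take time polylogarithmic in $N$.

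The variants of the PRAM simulate one another with polylogarithmic overhead [12], so these bounds hold on our machine.

We store the edge values lazily, as is usual for such hierarchies [2]. Each cluster with a spine holds the minimum value on the spine, and a pending decrement that has not yet been applied to its children. To *open* a cluster whose ancestors are open, we apply its pending decrement to the two children that form its spine. A cluster without a spine has nothing to pass on. The minimum held by a cluster is exact once all its proper ancestors are open.

After a batch of $k$ updates, the changed clusters and their ancestors number $\tilde O(k)$. We keep copies of their old records, open these from the top down, and compute the minima of the new clusters from the bottom up. This stays within the bounds of Theorem 5.1, and it reveals the exact value of each deleted edge.

**Lemma 5.2** If $k$ vertices are active, Step 1 can be performed in polylogarithmic time with $\tilde O(k+1)$ work.

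*Proof:* Open the clusters represented by the active vertices and the root, together with all their ancestors. These number $O((k+1)\log N)$. Their unopened children partition the edges of $T$, and none of these children has an active vertex or the root in its interior.

The boundary vertices of these children are representatives of opened clusters. Their spines join the representatives into a tree $K$ of size $O((k+1)\log N)$, which contains the root and all active vertices. Direct $K$ toward the root. Each edge of $K$ is then a path of $T$ leading toward the root.

For each vertex $a$ of $K$ other than the root, let $c(a)$ be the minimum value on the spine leaving $a$. Taking the excess of a port to be zero, define

$$y(a)=e(a)+\sum_{a'\text{ a child of }a\text{ in }K}\min\{y(a'),c(a')\}.$$

Functions of the form $z\mapsto\min\{z+\alpha,\beta\}$ are closed under composition. So parallel tree contraction [12] computes all the numbers $y(a)$ in polylogarithmic time and $\tilde O(k+1)$ work.

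Now treat all the spines in parallel. If $y(a)\le c(a)$, send $y(a)$ along the whole spine leaving $a$, by decrementing its cluster. Otherwise, find the edge of the spine nearest to $a$ whose value is less than $y(a)$. This edge has finite value, so it leaves an inner vertex $v$. Send $y(a)$ from $a$ as far as $v$, and send $c(a)$ from $v$ to the end of the spine.

One descent through the hierarchy finds $v$: at each cluster, open it and enter the spine child nearer to $a$ if its minimum is less than $y(a)$, and the other spine child if not. The descent divides the spine into $O(\log N)$ smaller spines, to which the decrements are applied. Descents in different spines visit disjoint sets of clusters. Finally, recompute the minima of all opened clusters from the bottom up.

No edge carries more than its value. Performed in order from the leaves of $T$ to the root, these movements are valid pushes and returns. The only vertices left active are the vertices $v$ found by the descents. Such a vertex has excess $y(a)-c(a)$. Its room was less than $y(a)$ and has decreased by $c(a)$. Thus $e(v)>\mathit{room}(v)$, as Step 1 requires. ∎

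We also need to know the new flow on an arc when its head becomes blocked. We cannot afford to visit the arcs at the start of every epoch. Instead, we store each pending decrement, and the amount sent through each slot, as a triple consisting of a total, a recent part, and an epoch number. The recent part is read as zero if the epoch number is out of date. Two triples are added by adding their totals and their recent parts, and stamping the result with the current epoch. An amount that has just been sent is entirely recent. To begin an epoch, we simply increment the epoch counter.

It remains to represent the lists. Each is kept in an array, under a complete binary tree of partial sums as in [15]. A leaf holds the size of its slot if the slot is on the list and is not current, and holds zero otherwise. Slots that are not current have never been used, so their rooms equal their sizes.

To discharge $v$, we delete its parent edge from $T$, which reveals $\mathit{room}(v)$. A search of the partial sums finds the slot at which $x(v)$ runs out. A parallel descent into the subtrees of nonzero sum lists the slots before that one. A discharge that removes $k$ slots thus takes polylogarithmic time and $\tilde O(k+1)$ work.

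To block $v$, we process its incoming arcs in parallel. We delete their slots from the lists of their tails, and also from $T$ if they are current. Deletions from the same list are grouped by sorting. We then read the new and old flow on these arcs, sort the amounts, and build the fresh list. The work is $\tilde O(1)$ per incoming arc.

At the end of the round, every vertex that has lost its parent edge finds its current slot. The corresponding edges are inserted into $T$ in one batch.

**Theorem 5.3** A blocking flow in an acyclic network with real capacities can be found deterministically in $\tilde O(n)$ time and $\tilde O(m)$ space on an EREW PRAM with $\lceil m/n\rceil$ processors.

*Proof:* Sorting the arcs and building the data structures take polylogarithmic time and $\tilde O(m)$ work. So does opening all clusters at the end to read the flow.

Each round takes polylogarithmic time, and there are $O(n\log n)$ rounds by Theorem 4.5. By Lemmas 4.3 and 5.2, Steps 1 and 2 take $\tilde O(m)$ work in all. The work of Steps 3 and 4, including the updates of $T$, is $\tilde O(1)$ for each discharge, each slot removed, and each arc whose head becomes blocked. There are $O(m)$ such events.

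The total work is therefore $\tilde O(m)$, which also bounds the space. Allocating the operations to $\lceil m/n\rceil$ processors by prefix sums gives the stated time, by Brent's principle [12]. ∎

The minimum-cost circulation method of [10] computes $O(n\log(nC))$ blocking flows in acyclic networks, when the arc costs are integers of magnitude at most $C$. Between two of these computations it needs only a graph search and $O(m)$ local updates. With Theorem 5.3, that method runs in $\tilde O(n^2\log(nC))$ time on $\lceil m/n\rceil$ processors, for arbitrary real capacities. The corresponding algorithm in [9] uses $m$ processors.

## 6 Distributed Implementation

Step 1 moves excess a long way at once, which a network of communicating vertices cannot do. For integer capacities the epoch rule is useful without that step. We assume a synchronous network in which each vertex knows $n$, and in which a message holding $O(1)$ numbers can cross each arc in each direction in one round.

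**Theorem 6.1** Suppose that the capacities are integers and that those of the arcs leaving $s$ sum to $U\ge2$. A blocking flow can be computed in $O(n\log U)$ communication rounds with $O(n^2\log U)$ messages, each vertex storing $O(1)$ numbers per incident arc.

*Proof:* Perform ordinary pulses, using the slot lists of Section 4, and begin a new epoch every $6n$ pulses. A pulse takes three rounds: one for pushes, one for announcing newly blocked vertices, and one for returns.

Suppose that an epoch begins with total excess $M>0$ and ends with total excess $M'$. Each of its pulses sends at least $M'$. Corollary 4.2, applied to all inner vertices, gives $6nM'<3nM$. All excesses are integers, so none remains after $\lceil\log U\rceil$ epochs.

There are at most $m$ announcements, and at most $3m$ messages that fill a slot. In each pulse a vertex sends at most two other messages. Since $m\le n^2$, the message bound follows. ∎

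For comparison, the distributed atomic method [9] takes $O(n)$ rounds and $O(nm)$ messages, with $O(m)$ storage at each vertex. It needs neither synchrony nor integer capacities.

## 7 Concluding Remarks

Up to polylogarithmic factors, Theorem 5.3 attains the time of the algorithms in [9, 15, 17] and the work of the sequential algorithms at once. The gain is polynomial at intermediate densities. For example, when $m=n^{3/2}$, those algorithms offer either $\tilde O(n^{3/2})$ time or $\tilde O(n^2)$ work. For very sparse networks the sequential algorithms already meet our bounds, and for very dense networks Vishkin's algorithm does. We have made no attempt to minimize the logarithmic factors. In particular, we do not know whether the epoch method can really take $\Omega(n\log n)$ rounds.

For algorithms that move excess only between neighbors, we have two incomparable results. Theorem 3.2 gives $O(n)$ pulses for real capacities but stores the order of all arrivals. Theorem 6.1 stores a constant amount per arc but depends on $\log U$. Is there a local return rule that stores $O(1)$ numbers per arc and finishes in $\tilde O(n)$ pulses for all real capacities?

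The epoch method may block just one vertex per round, so its running time is tied to $n$. We leave open whether a blocking flow for real capacities can be found with $\tilde O(m)$ work in $O(n^{1-\epsilon})$ time for some $\epsilon>0$.

## References

[1] R. K. Ahuja and J. B. Orlin. A fast and simple algorithm for the maximum flow problem. *Oper. Res.*, 37:748–759, 1989.

[2] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 1:243–264, 2005.

[3] D. Anderson and G. E. Blelloch. Deterministic and low-span work-efficient parallel batch-dynamic trees. In *Proc. 36th ACM Symp. on Parallelism in Algorithms and Architectures*, 2024.

[4] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274, 2025.

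[5] E. Cohen. Approximate max-flow on small depth networks. *SIAM J. Comput.*, 24:579–597, 1995.

[6] J. Dedorath, J. Gergov, and T. Hagerup. More efficient parallel flow algorithms. In *Proc. ISAAC 1995*, Lecture Notes in Computer Science 1004, 1995.

[7] E. A. Dinic. Algorithm for solution of a problem of maximum flow in networks with power estimation. *Soviet Math. Dokl.*, 11:1277–1280, 1970.

[8] Z. Galil and A. Naamad. An $O(EV\log^2V)$ algorithm for the maximal flow problem. *J. Comput. System Sci.*, 21:203–217, 1980.

[9] A. V. Goldberg and R. E. Tarjan. A parallel algorithm for finding a blocking flow in an acyclic network. Technical Report CS-TR-186-88, Princeton University, 1988. Also *Inform. Process. Lett.*, 31:265–271, 1989.

[10] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.*, 15:430–466, 1990.

[11] A. Karczmarz and P. Pilarski. Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171, 2026.

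[12] R. M. Karp and V. Ramachandran. Parallel algorithms for shared-memory machines. In *Handbook of Theoretical Computer Science, Volume A*, pages 869–941. Elsevier, 1990.

[13] A. V. Karzanov. Determining the maximal flow in a network by the method of preflows. *Soviet Math. Dokl.*, 15:434–437, 1974.

[14] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 41:338–350, 1993.

[15] Y. Shiloach and U. Vishkin. An $O(n^2\log n)$ parallel max-flow algorithm. *J. Algorithms*, 3:128–146, 1982.

[16] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 26:362–391, 1983.

[17] U. Vishkin. A parallel blocking flow algorithm for acyclic networks. *J. Algorithms*, 13:489–501, 1992.
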